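\documentclass[12pt]{article}
\usepackage[a4paper, total={6.2in, 8.2in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal D_N}
\newcommand{\var}{\operatorname{var}}
\newcommand{\MSE}{\mathrm{MSE}_N}

\begin{document}
\title{Optimal estimation of functional principal component scores for Gaussian functional data with detection limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A detection limit hides the lower part of a curve, although the functional principal component scores depend on all of it. For a model of finite rank, Liu and Houwing-Duistermaat (2025) gave a normal limit for estimated scores as the number $N$ of measurements per curve grows. That limit is not centred at the true scores.

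We show that the conditional expectation of the scores is asymptotically normal about the true scores, with the efficient covariance matrix. This holds for every Gaussian process with continuous paths, whatever its rank or smoothness. For all these processes we find the limit of $N$ times the smallest mean squared error, and we determine that error for every $N$ up to a factor of order $\log N$.

The limit can be infinite. The smallest error then typically decays as $N^{-\gamma+o(1)}$ with $\gamma<1$, and we find $\gamma$ for three classes of processes. For a Mat\'ern process it is the ratio of the noise variance to the process variance, whenever this ratio is below one.
\end{abstract}

\section{Introduction}
Functional principal component analysis (FPCA) summarises each curve in a sample by a few scores, which are then used for regression or for finding unusual subjects. When all measurements are recorded, the scores are usually predicted by conditional expectation (Yao et al.\ 2005). Gajardo et al.\ (2021) studied this predictor as the design becomes dense, and Bourarach et al.\ (2026) and Yan and Yao (2026) give minimax theory for the eigenfunctions. Biomarker measurements, however, are often known only to lie below a detection limit (DL). This paper asks how accurately the scores can then be recovered.

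Liu and Houwing-Duistermaat (2025) truncate the Karhunen--Lo\`eve expansion at $L$ terms and replace the censored part of the loglikelihood by a quadratic. With the mean and eigenfunctions known, their Theorem 2 gives a normal limit for $\sqrt{N_i}(\hat\xi_{il}-A_{il})$. As they point out, the centre $A_{il}$ differs from the true score when a DL is present. For finite rank, the bias can be removed by exact maximum likelihood, as in Amemiya (1973). This does not cover infinite rank, and it does not control the mean squared error over subjects, which is the criterion of their simulation study.

Murphy et al.\ (2024) proposed the conditional expectation of the scores given the censored data. Their theory concerns a growing number of subjects with a bounded number of measurements each. Dey et al.\ (2023) treat truncated curves through a latent Gaussian model. Outside FPCA, the closest results are the semiparametric Bernstein--von Mises theorems of Castillo (2012) and Castillo and Rousseau (2015). These hold at a fixed curve, under conditions that link its smoothness to the prior.

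In this paper, we analyse the predictor of Murphy et al.\ (2024) for an arbitrary continuous Gaussian process. Theorem \ref{th:clt} gives an efficient normal limit centred at the true scores, valid confidence regions, and the limit of $N$ times the mean squared error. Theorem \ref{th:bounds} bounds the error from both sides for every $N$. Theorem \ref{th:rates} identifies signal-to-noise thresholds beyond which no estimator has error of order $1/N$, and gives the exact exponents. To our knowledge this loss of rate has not been described before. We finish with examples and a discussion.

The main tools are the variance inequality of Brascamp and Lieb (1976) and the van Trees inequality, including its version with weights that depend on the parameter (Bobrovsky et al.\ 1987, Gill and Levit 1995). The minimal energy in Theorem \ref{th:rates} is known to govern high minima of Gaussian processes (Adler et al.\ 2014). For the use of polynomials in extrapolating analytic functions, see Demanet and Townsend (2019).

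\section{Methodology}
\subsection{FPCA with a detection limit}
Let $X=\mu+U$ be a Gaussian process on $I=[0,1]$ with continuous paths, mean $\mu$ and covariance
$$C(s,t)=\sum_l\lambda_l\psi_l(s)\psi_l(t),\qquad \lambda_1\ge\lambda_2\ge\dots>0.$$
The number of terms, called the rank, may be finite or infinite. The scores $\xi_l=\int U\psi_l$ are independent $\mathcal N(0,\lambda_l)$ variables. Let $\bar H$ be the closed span of the $\psi_l$ in $L^2(I)$. The reproducing kernel Hilbert space $H$ consists of the $g\in\bar H$ with $\|g\|_H^2=\sum_l\lambda_l^{-1}(\int g\psi_l)^2<\infty$, and $g(t)=\langle g,C(t,\cdot)\rangle_H$.

We consider one subject and omit its index. The measurements are
$$Y_j=X(t_j)+\epsilon_j,\qquad j=1,\dots,N.$$
The $t_j$ have a density $f$ that is bounded away from zero and infinity, $\epsilon_j\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $X$, the times and the errors are all independent. For a DL $c\in\mathbb R$, the data $\D$ consist of $t_j$, $Z_j=\max(Y_j,c)$ and $\delta_j=1\{Y_j\le c\}$ for $j\le N$.

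Until Section \ref{sec:plug}, $\mu$, $C$ and $\sigma$ are known. The estimator is
$$\hat\xi_l=E[\xi_l\mid\D].$$
It does not involve $f$. No estimator has a smaller mean squared error, even if it also uses data from other, independent subjects.

Up to a constant, the loglikelihood of measurement $j$ at $X(t_j)=a$ is
$$\ell_j(a)=-(1-\delta_j)\frac{(Z_j-a)^2}{2\sigma^2}+\delta_j\log\Phi\Big(\frac{c-a}{\sigma}\Big).$$
Put $s_j=\ell_j'(X(t_j))$ and $w_j=-\ell_j''(X(t_j))$. Since $-1<(\log\Phi)''<0$,
\begin{equation}\label{eq:w}
(1-\delta_j)\sigma^{-2}\le w_j\le\sigma^{-2}.
\end{equation}
Given $X$ and $t_j$, the variable $s_j$ has mean zero, and both $s_j^2$ and $w_j$ have mean $\mathcal I(X(t_j))$. Here, with $y=(c-a)/\sigma$ and $y_+=\max(y,0)$,
\begin{equation}\label{eq:info}
\mathcal I(a)=\frac1{\sigma^2}\Big\{1-\Phi(y)+y\phi(y)+\frac{\phi(y)^2}{\Phi(y)}\Big\}
\asymp\iota(y):=(1+y_+)e^{-y_+^2/2}.
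\end{equation}
The symbols $\lesssim$ and $\asymp$ denote bounds up to positive constants that do not depend on $N$. For a continuous curve $x$ we write $W_x(t)=f(t)\mathcal I(x(t))$.

\subsection{Conditional variance of a score}
Let $\psi\neq0$ be a finite linear combination of the $\psi_l$, and let $\xi=\int U\psi$. For a finite measure $m$ on $I$, define
\begin{equation}\label{eq:K}
K(m)=\sup\Big\{\Big(\int\psi g\Big)^2:\ g\in H,\ \|g\|_H^2+\int g^2\,dm\le1\Big\}.
\end{equation}
This is the prediction variance of $\xi$ in an uncensored model in which the measurements have precision $m$. We identify a nonnegative function with the measure that has it as density. Note that
\begin{equation}\label{eq:mono}
K\text{ is decreasing in }m,\qquad K(am)\ge K(m)/a\quad(a\ge1).
\end{equation}

For a function $W$ bounded away from zero and infinity, let $g_W$ be the unique element of $\bar H$ such that
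\begin{equation}\label{eq:g}
\int Wg_Wg=\int\psi g\qquad\text{for all }g\in\bar H,
\end{equation}
and put
$$V(W)=\int Wg_W^2=\sup_{0\ne g\in H}\frac{(\int\psi g)^2}{\int Wg^2}.$$
Then $NK(NW)\le V(W)\le\int\psi^2/W$.

Let $m_N$ be the measure with mass $w_j$ at $t_j$ for $j\le N$.

\begin{lemma}\label{lem:BL}
We have $\var(\xi\mid\D)\le E[K(m_N)\mid\D]$.
\end{lemma}
\begin{proof}
The Brascamp--Lieb inequality concerns a density $e^{-\Psi}$ on a Euclidean space, where $\Psi$ has a continuous positive definite Hessian. It states that $\var F\le E[\nabla F^T(\nabla^2\Psi)^{-1}\nabla F]$ for smooth $F$ of finite variance.

Fix the times. Let $H_0\subset H$ be spanned by the $C(t_j,\cdot)$ and the representer of $g\mapsto\int\psi g$. The vector $(\xi,U(t_1),\dots,U(t_N))$ has the law of $(\int\psi\theta,\theta(t_1),\dots,\theta(t_N))$, where $\theta$ is standard Gaussian in $H_0$. Given $\D$, the negative log density of $\theta$ is, up to a constant,
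$$\tfrac12\|\theta\|_H^2-\sum_j\ell_j\{\mu(t_j)+\theta(t_j)\}.$$
Its Hessian is the quadratic form $\|g\|_H^2+\sum_jw_jg(t_j)^2$. Apply the inequality to $F(\theta)=\int\psi\theta$.
\end{proof}

\begin{lemma}\label{lem:K}
Let $(t_j,\omega_j)$ be iid with $0\le\omega_j\le\sigma^{-2}$, and suppose that $W(t)=f(t)E[\omega_j\mid t_j=t]$ is bounded away from zero. Let $m$ have mass $\omega_j$ at $t_j$ for $j\le N$. Then
\begin{itemize}
\item[(a)] $EK(m)\le(1+\|C\|_\infty/\sigma^2)K(NW)$ for every $N$;
\item[(b)] $NK(m)\to V(W)$ in $L^1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $g_N\in H$ represent $g\mapsto\int\psi g$ in the inner product $\langle g,g'\rangle_H+N\int Wgg'$, so that $K(NW)=\|g_N\|_H^2+N\int Wg_N^2$. Let $r$ be $\sum_j\omega_jg_N(t_j)C(t_j,\cdot)$ minus its mean. For all $g\in H$,
$$\int\psi g=\langle g_N-r,g\rangle_H+\sum_j\omega_jg_N(t_j)g(t_j).$$
By the Cauchy--Schwarz inequality, $K(m)\le\|g_N-r\|_H^2+\sum_j\omega_jg_N(t_j)^2$. The right side has mean $K(NW)+E\|r\|_H^2$, and
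$$E\|r\|_H^2\le NE[\omega_1^2g_N(t_1)^2C(t_1,t_1)]\le\sigma^{-2}\|C\|_\infty\,N\int Wg_N^2.$$

(b) Testing (\ref{eq:K}) with multiples of a fixed $g$ and using the law of large numbers gives $NK(m)\ge V(W)-o_p(1)$.

For the upper bound, let $r_N$ be $N^{-1/2}\sum_j\omega_jg_W(t_j)C(t_j,\cdot)$ minus its mean. If $g$ satisfies the constraint in (\ref{eq:K}), then (\ref{eq:g}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:rN}
\sqrt N\Big|\int\psi g\Big|\le\Big\{\frac1N\sum_j\omega_jg_W(t_j)^2\Big\}^{1/2}+|\langle r_N,g\rangle_H|.
\end{equation}
The expression in braces tends to $V(W)$ in $L^1$. Let $\Pi_D$ be the projection in $H$ on the span of $\psi_1,\dots,\psi_D$. Then
$$|\langle r_N,g\rangle_H|\le\|r_N-\Pi_Dr_N\|_H+\sum_{l\le D}|\langle r_N,\psi_l\rangle_H|\,\Big|\int\psi_lg\Big|.$$
The second moment of the first term does not depend on $N$, and tends to zero as $D$ increases to the rank. For fixed $D$ the sum is $O_p(N^{-1/2})$ uniformly in $g$, by (a) applied to each $\psi_l$. Hence $NK(m)\to V(W)$ in probability.

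By the central limit theorem in $H$, $\|r_N\|_H^2$ converges in law to a variable with the same mean. It is therefore uniformly integrable, and by (\ref{eq:rN}) so is $NK(m)$.
\end{proof}

\subsection{Functional principal component scores}
Fix a finite $L$ not exceeding the rank. Let $\boldsymbol\xi=(\xi_1,\dots,\xi_L)^T$, and let $\hat{\boldsymbol\xi}$ and $\hat\Sigma$ be its conditional mean and covariance matrix given $\D$. Let $g_{X,l}$ be a jointly measurable version of the solution of (\ref{eq:g}) for $W=W_X$ and $\psi=\psi_l$. Define the positive definite matrix
$$\mathbf V(X)=[V_{ll'}(X)]_{l,l'\le L},\qquad V_{ll'}(X)=\int W_X\,g_{X,l}\,g_{X,l'}.$$

\begin{theorem}\label{th:clt}
For every Gaussian process with continuous paths, as $N\to\infty$,
\begin{equation}\label{eq:lin}
\sqrt N(\hat\xi_l-\xi_l)=\frac1{\sqrt N}\sum_{j=1}^Ng_{X,l}(t_j)s_j+o_p(1),\qquad N\hat\Sigma=\mathbf V(X)+o_p(1).
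\end{equation}
Consequently, the conditional law of $\sqrt N(\hat{\boldsymbol\xi}-\boldsymbol\xi)$ given $X$ converges weakly, in probability, to $\mathcal N(0,\mathbf V(X))$, and
$$(\hat{\boldsymbol\xi}-\boldsymbol\xi)^T\hat\Sigma^{-1}(\hat{\boldsymbol\xi}-\boldsymbol\xi)\to\chi^2_L\quad\text{in law}.$$
Moreover,
\begin{equation}\label{eq:const}
N\,E(\hat\xi_l-\xi_l)^2\to EV_{ll}(X)\in(0,\infty].
\end{equation}
\end{theorem}
\begin{proof}
Let $\psi$ be a nonzero combination of $\psi_1,\dots,\psi_L$. Write $\hat\xi=E[\xi\mid\D]$, $e_N=\sqrt N(\hat\xi-\xi)$, $g_X=g_{W_X}$ and $V=V(W_X)$.

\emph{Step 1: localisation.} Since $EV$ may be infinite, we first restrict to an event determined by the data. Let $m_N^0$ have mass $(1-\delta_j)\sigma^{-2}$ at $t_j$. It is a function of $\D$, and $K(m_N)\le K(m_N^0)$ by (\ref{eq:w}). Applying Lemma \ref{lem:K} conditionally on $X$ gives, in probability,
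$$NK(m_N)\to V,\qquad NK(m_N^0)\to V^0:=V\big(\sigma^{-2}f\,\Phi((X-c)/\sigma)\big)<\infty.$$
Choose $M$ with $P(V^0=M)=0$, and put $A_N=\{NK(m_N^0)\le M\}$ and $A=\{V^0\le M\}$. By bounded convergence, $1_{A_N}\to1_A$ and $1_{A_N}NK(m_N)\to1_AV$ in $L^1$. Lemma \ref{lem:BL} now yields
\begin{equation}\label{eq:up}
\limsup_NE[1_{A_N}e_N^2]\le E[1_AV]\le M.
\end{equation}

\emph{Step 2: integration by parts.} For a function $G$ of $X$ with values in $\bar H$, put
$$S_N(G)=N^{-1/2}\sum_jG(t_j)s_j,\qquad\|G\|_*^2=E\int W_XG^2=E[S_N(G)^2].$$
First take $G=\sum_{l\le D}\chi_l(\xi_1,\dots,\xi_D)\psi_l$, with $\chi_l$ smooth and compactly supported. Hold the data and the other scores fixed. The logarithmic derivative of the joint density with respect to $\xi_l$ is $\sum_j\psi_l(t_j)s_j-\xi_l/\lambda_l$. Integrating by parts in $\xi_l$ and summing over $l$ gives
$$E\Big[1_{A_N}(\hat\xi-\xi)\Big\{\sum_jG(t_j)s_j+\sum_{l\le D}\Big(\partial_l\chi_l-\frac{\xi_l\chi_l}{\lambda_l}\Big)\Big\}\Big]=E\Big[1_{A_N}\int\psi G\Big].$$
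The sum over $l$ is bounded, so by (\ref{eq:up}) it contributes $O(N^{-1/2})$. Using (\ref{eq:g}), we obtain
$$E[1_{A_N}e_NS_N(G)]\to E\Big[1_A\int W_Xg_XG\Big].$$
Expanding the square and using (\ref{eq:up}) again,
$$\limsup_NE\{1_{A_N}e_N-S_N(G)\}^2\le\|G-1_Ag_X\|_*^2.$$

The functions $G$ of this form are dense among the square integrable $\bar H$-valued functions of $X$, and $W_X\le\|f\|_\infty\sigma^{-2}$. Also, $1_Ag_X$ is the limit in $\|\cdot\|_*$ of its restrictions to $\{\|X\|_\infty\le R\}$, each of which is bounded in $L^2(I)$. The right side can therefore be made arbitrarily small, and
\begin{equation}\label{eq:L2}
E\{1_{A_N}e_N-1_AS_N(g_X)\}^2\to0.
\end{equation}
Since $P(A)\to1$ as $M\to\infty$, the first part of (\ref{eq:lin}) follows.

\emph{Step 3: the conditional variance.} The argument so far applies to every score. Thus $X$ is almost surely a function of the infinite data sequence, and $E[1_AV\mid\D]\to1_AV$ in $L^1$ by martingale convergence. By Lemma \ref{lem:BL} and Step 1,
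$$1_{A_N}N\var(\xi\mid\D)\le E[1_{A_N}NK(m_N)\mid\D]\to1_AV\quad\text{in }L^1.$$
The left side has mean $E[1_{A_N}e_N^2]$, which tends to $E[1_AV]$ by (\ref{eq:L2}). Hence it also converges to $1_AV$ in $L^1$. Letting $M\to\infty$ and polarising in $\psi$ proves the second part of (\ref{eq:lin}). Given $X$, the summands in (\ref{eq:lin}) are iid and centred with covariance $\mathbf V(X)$, which gives both limit laws.

\emph{Step 4: the mean squared error.} By (\ref{eq:L2}) with $M\to\infty$, $\liminf Ee_N^2\ge EV$. By Lemma \ref{lem:BL}, $Ee_N^2\le E[NK(m_N)]$. By Lemma \ref{lem:K}, $E[NK(m_N)\mid X]$ tends to $V$ and is at most $(1+\|C\|_\infty/\sigma^2)V$. If $EV<\infty$, dominated convergence completes the proof of (\ref{eq:const}).
\end{proof}

\begin{remark}
The ratio $(\int\psi g)^2/\int W_xg^2$ is the Cram\'er--Rao bound for $\xi$ in the submodel $x+\theta g$. Hence $\mathbf V(x)$ is the efficient covariance matrix. With $\boldsymbol\psi=(\psi_1,\dots,\psi_L)^T$,
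$$\mathbf V(x)=\Big(\int W_x\boldsymbol\psi\boldsymbol\psi^T\Big)^{-1}\ \text{ for rank }L,\qquad
\mathbf V(x)=\int\frac{\boldsymbol\psi\boldsymbol\psi^T}{W_x}\ \text{ if }\bar H=L^2(I).$$
Without a DL and with $f=1$, both reduce to $\sigma^2$ times the identity.
\end{remark}

\begin{remark}
Convergence in probability is preserved by an absolutely continuous change of measure. Thus (\ref{eq:lin}) and the two limit laws hold whenever the true law of $X$ is absolutely continuous with respect to the Gaussian law used to compute $\hat{\boldsymbol\xi}$ and $\hat\Sigma$. In the finite rank model of Liu and Houwing-Duistermaat (2025), the scores may therefore have any joint density, and any positive working eigenvalues may be used.
\end{remark}

\subsection{Mean squared error of the scores}
From now on fix $l$ and take $\psi=\psi_l$. Write
$$\MSE=E(\hat\xi_l-\xi_l)^2,\qquad\mathcal K_N=EK(NW_X).$$
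Testing (\ref{eq:K}) with multiples of $\psi_l$, and using $\int g^2\le\lambda_1\|g\|_H^2$ for the upper bound, we find
\begin{equation}\label{eq:crude}
\frac1{\lambda_l^{-1}+\sup W}\le K(W)\le\int\frac{\psi_l^2}{\lambda_1^{-1}+W}.
\end{equation}
In particular $N^{-1}\lesssim K(NW_X)\le\lambda_1$, with a nonrandom constant.

\begin{theorem}\label{th:bounds}
For every Gaussian process with continuous paths there is $b_0>0$ such that, for all $N\ge3$,
$$\frac{b_0}{\log N}\,\mathcal K_N\le\MSE\le\Big(1+\frac{\|C\|_\infty}{\sigma^2}\Big)\mathcal K_N.$$
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas \ref{lem:BL} and \ref{lem:K}(a).

For the lower bound we reveal most of the curve. Put $\tau=(\log N)^{-1/2}$ and write $U=\sqrt{1-\tau^2}\,U'+\tau U''$, with independent copies $U',U''$ of $U$. For $0\neq g\in H$ we have $\tau U''=\theta g+U^\perp$, where $\theta\sim\mathcal N(0,\tau^2/\|g\|_H^2)$ is independent of $U^\perp$.

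For a normal parameter $\theta$ and data with Fisher information $J(\theta)$, the van Trees inequality states that every estimator of $a\theta$ has mean squared error at least $a^2/\{1/\var\theta+EJ(\theta)\}$. Apply it given $(U',U^\perp)$, and average over $U^\perp$ by Jensen's inequality. With $\bar W=E[W_X\mid U']$, this gives
$$E[(\hat\xi_l-\xi_l)^2\mid U']\ge\frac{(\int\psi g)^2}{\tau^{-2}\|g\|_H^2+N\int\bar Wg^2}.$$
Taking the supremum over a countable dense set of $g$, we get $\MSE\ge\tau^2EK(N\bar W)$.

Next we compare $\bar W$ with $W_{\mu+U'}$. By Fernique's theorem there is $B$ such that $\Omega=\{\|U'\|_\infty\le B/\tau\}$ has $P(\Omega^c)\lesssim N^{-2}$. Since $-y_+\le(\log\iota)'(y)\le1$,
$$\iota(y+d)\le\iota(y)\exp\{|d|(1+y_+)\}\qquad\text{for all }y,d.$$
Take $y=\{c-\mu(t)-U'(t)\}/\sigma$ and $d=\{U'(t)-U(t)\}/\sigma$. On $\Omega$ we have $1+y_+\lesssim1/\tau$ and $|d|\le\tau(B+|U''(t)|)/\sigma$. Averaging over $U''$ and using (\ref{eq:info}) shows that $\bar W\lesssim W_{\mu+U'}$ on $\Omega$.

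By (\ref{eq:mono}) and (\ref{eq:crude}), $\MSE\gtrsim\tau^2\{\mathcal K_N-O(N^{-2})\}\gtrsim\tau^2\mathcal K_N$ for large $N$. The remaining $N$ are covered by reducing $b_0$, because $\MSE$ is nonincreasing in $N$.
\end{proof}

A curve is practically invisible where it lies more than $\sigma\sqrt{2\log N}$ below the DL. The rate of $\MSE$ depends on how likely this is, and on whether the hidden part can be extrapolated from the rest. Let $S$ be the closure of $\{t:\psi_l(t)\ne0\}$, and define
$$v_{\max}=\max_{t\in S}C(t,t),\qquad v_{\min}=\min_\nu\iint C(s,t)\,d\nu(s)\,d\nu(t),$$
where $\nu$ ranges over the probability measures on $I$. With $\sigma^2/0=\infty$, put
$$\gamma_1=\min(1,\sigma^2/v_{\max}),\qquad\gamma_2=\min(1,\sigma^2/v_{\min}).$$
For $b>0$, let $\mathcal A_b$ be the set of functions $u=\kappa\log|G|$, where $\kappa>0$ and $G$ is holomorphic, $1$-periodic and bounded by one in the strip $|\operatorname{Im}z|<b$.

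\begin{theorem}\label{th:rates}
For every Gaussian process with continuous paths,
\begin{equation}\label{eq:univ}
N^{-\gamma_2+o(1)}\le\MSE\le N^{-\gamma_1+o(1)},
\end{equation}
and the limit in (\ref{eq:const}) is finite if $v_{\max}<\sigma^2$. Moreover:
\begin{itemize}
\item[(a)] If $H$ contains every smooth function with compact support in $(0,1)$, then $\MSE=N^{-\gamma_1+o(1)}$.
\item[(b)] Suppose that the rank is finite and the eigenfunctions are linearly independent on every interval, or that $C$ extends to an entire function on $\mathbb C^2$. Then $\MSE=N^{-\gamma_2+o(1)}$. In the first case the limit in (\ref{eq:const}) is finite if $v_{\min}<\sigma^2$.
\item[(c)] Suppose that $C(s,t)=\sum_{r\in\mathbb Z}\rho_re^{2\pi ir(s-t)}$ with $\rho_r=\rho_{-r}\asymp e^{-4\pi b|r|}$. Then $\MSE=N^{-\gamma+o(1)}$, where
$$\gamma=\inf\Big\{\sigma^2\|h\|_H^2-\max_Iu:\ h\in H,\ u\in\mathcal A_b,\ u\le h_+^2-1\text{ on }I\Big\}.$$
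If $v=C(0,0)$ exceeds $\sigma^2$, then $\sigma^2/v<\gamma<1$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem \ref{th:bounds}, it suffices to find the exponents for $\mathcal K_N$.

\emph{Reduction to a variational problem.} For continuous $h$ on $I$, put
$$k_N(h)=-\frac{\log K(N^{1-h_+^2})}{\log N}.$$
For a continuous functional $k$ with values in $[0,1]$, put
$$\Gamma(k)=\inf_{h\in H}\{\sigma^2\|h\|_H^2+k(h)\}\le1.$$
We claim that
\begin{equation}\label{eq:laplace}
\begin{split}
\liminf k_N\ge k\text{ pointwise}\ &\Longrightarrow\ \mathcal K_N\le N^{-\Gamma(k)+o(1)},\\
\limsup k_N\le k\text{ pointwise}\ &\Longrightarrow\ \mathcal K_N\ge N^{-\Gamma(k)+o(1)}.
\end{split}
\end{equation}
Let $h_N=-U/(\sigma\sqrt{2\log N})$. By Schilder's theorem for Gaussian measures, $h_N$ is exponentially tight in the supremum norm and satisfies the large deviation principle with speed $\log N$. The rate function is $\sigma^2\|h\|_H^2$, which has compact level sets. Varadhan's lemma then gives $EN^{-k(h_N)}=N^{-\Gamma(k)+o(1)}$. For both results see Deuschel and Stroock (1989).

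Choose a compact set that contains $h_N$ with probability $1-O(N^{-2})$. Its complement is negligible in both $\mathcal K_N$ and $EN^{-k(h_N)}$. On this set, (\ref{eq:info}) gives $NW_X=N^{1-(h_N)_+^2+o(1)}$ uniformly, so that $K(NW_X)=N^{-k_N(h_N)+o(1)}$ by (\ref{eq:mono}). Also by (\ref{eq:mono}), $|k_N(h)-k_N(\tilde h)|\le\|h_+^2-\tilde h_+^2\|_\infty$. Each hypothesis in (\ref{eq:laplace}) therefore holds uniformly on the compact set, and the claim follows.

\emph{The general bounds.} By (\ref{eq:crude}), $\liminf k_N\ge\underline k$ and $\limsup k_N\le\overline k$, where
$$\underline k(h)=\big(1-\max_Sh_+^2\big)_+,\qquad\overline k(h)=\big(1-\min_Ih_+^2\big)_+.$$
For $a>0$, the smallest $\|h\|_H^2$ subject to $\max_Sh\ge a$ is $a^2/v_{\max}$, by the reproducing property. Hence $\Gamma(\underline k)=\min_{0\le a\le1}(\sigma^2a^2/v_{\max}+1-a^2)=\gamma_1$.

Now let $\nu$ attain $v_{\min}$, and put $h_\nu=\int C(\cdot,t)\,d\nu(t)$, so that $\|h_\nu\|_H^2=v_{\min}$. If $h\ge a$ on $I$, then $a\le\langle h,h_\nu\rangle_H\le\|h\|_H\sqrt{v_{\min}}$. Perturbing $\nu$ towards a point mass shows that $h_\nu\ge v_{\min}$ on $I$. Thus, if $v_{\min}>0$, the bound is attained by $ah_\nu/v_{\min}$. Hence $\Gamma(\overline k)=\gamma_2$, which proves (\ref{eq:univ}).

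Finally, $V_{ll}(X)\lesssim\int\psi^2\exp\{(c-X)^2/(2\sigma^2)\}$ by (\ref{eq:info}). This has finite mean if $v_{\max}<\sigma^2$.

\emph{Part (a).} Given $h$ and $\eta>0$, choose an open interval on which $\psi$ has no zero and $h_+^2\ge\max_Sh_+^2-\eta$. Test (\ref{eq:K}) with multiples of a nonnegative smooth bump supported there. This gives $K(N^{1-h_+^2})\gtrsim N^{-\underline k(h)-\eta}$. Thus $k_N\to\underline k$, and (\ref{eq:laplace}) applies.

\emph{Part (b).} We show that $\liminf k_N(h)\ge\overline k(h)$, which is clear if $\overline k(h)=0$. Otherwise let $0<a<\overline k(h)$, and choose an interval $J$ on which $1-h_+^2\ge a$. Every $g$ admissible for $K(N^{1-h_+^2})$ satisfies $\|g\|_H\le1$ and $\int_Jg^2\le N^{-a}$. In the finite rank case, equivalence of norms gives $(\int\psi g)^2\lesssim N^{-a}$, as required.

In the entire case, the reproducing property and Cauchy's estimates give, for every $R>1$,
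$$\|g^{(n)}\|_\infty\le\max_t\{(\partial_1^n\partial_2^nC)(t,t)\}^{1/2}\le B_R\,n!\,R^{-n}.$$
Take $n=\lceil\log N/\log R\rceil$. The Taylor polynomial $P$ of $g$ of degree $n-1$ satisfies $\|g-P\|_\infty\le B_R/N$. Expanding $P$ in the Legendre polynomials of $J$ gives $\|P\|_\infty\le B_J^n\|P\|_{L^2(J)}$, where $B_J>1$ depends only on $J$. Hence $\|g\|_\infty^2\lesssim N^{-a+2\log B_J/\log R}$, and $R$ is arbitrary. In both cases $k_N\to\overline k$, which gives the rate.

Now let the rank be finite and $\sqrt{v_{\min}}+\eta<\sigma$, with $\eta>0$. Partition $I$ into finitely many intervals on which every $g\in H$ oscillates by at most $\eta\|g\|_H$. Here $U\in H$, and $\max U\ge\int U\,d\nu\ge-\sqrt{v_{\min}}\,\|U\|_H$. So $U\ge-(\sqrt{v_{\min}}+\eta)\|U\|_H$ on some interval $J$ of the partition. By equivalence of norms and (\ref{eq:info}),
$$V_{ll}(X)\lesssim\frac1{\inf_JW_X}\lesssim\exp\Big[\frac{\{\|c-\mu\|_\infty+(\sqrt{v_{\min}}+\eta)\|U\|_H\}^2}{2\sigma^2}\Big].$$
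This is integrable because $\|U\|_H^2$ has a chi-squared law.

\emph{Part (c): the exponent.} Here $\psi$ is a trigonometric polynomial, and $\|g\|_H^2=\sum_r|g_r|^2/\rho_r$ in terms of Fourier coefficients. By Parseval's identity on horizontal lines, $\|g\|_H\lesssim\sup_{|\operatorname{Im}z|<b}|g(z)|$ for periodic holomorphic $g$ that are real on $I$. By (\ref{eq:laplace}), it suffices to show that $k_N(h)$ converges to
$$k(h)=\inf\big\{-\max_Iu:\ u\in\mathcal A_b,\ u\le h_+^2-1\text{ on }I\big\}\in[0,1].$$
The limit is then continuous, by equicontinuity of the $k_N$.

Let $u=\kappa\log|G|$ be admissible for $k(h)$. Put $n=\lceil\kappa(\log N)/4\rceil$ and
$$g(z)=\psi(z)\{G(z)\overline{G(\bar z)}\}^n.$$
Then $\|g\|_H\lesssim1$, and $g^2\lesssim N^u$ on $I$, so that $\int N^{1-h_+^2}g^2\lesssim1$. Since $\psi$ has finitely many zeros in $I$,
$$\Big(\int\psi g\Big)^2=\Big(\int\psi^2|G|^{2n}\Big)^2=N^{\max_Iu+o(1)}.$$
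Hence $\limsup k_N(h)\le k(h)$.

Conversely, let $g$ be admissible for $K(N^{1-h_+^2})$, and fix $\eta\in(0,1)$. We have $|g_r|\lesssim e^{-2\pi b|r|}$, so each derivative of $g$ is bounded uniformly in $g$. The Gagliardo--Nirenberg interpolation inequality then gives $\sup_Jg^2\lesssim(\int_Jg^2)^{1-\eta}$ on any fixed interval $J$. Apply it on a partition into intervals on which $h_+^2$ oscillates by at most $\eta$. Since $h_+^2-1\ge-1$, we obtain $g^2\lesssim N^{h_+^2-1+2\eta}$ on $I$.

Let $P$ be the Fourier sum of $g$ of degree $\lceil\log N/(2\pi b)\rceil$. Then $|g-P|\lesssim1/N$ on $I$, and $|P|\lesssim\log N$ in the strip. For large $N$, uniformly in $g$, the function $u=(2/\log N)\log|N^{-2\eta}P|$ is therefore admissible for $k(h)$. Hence $\max_I|P|^2\le N^{4\eta-k(h)}$, and $(\int\psi g)^2\lesssim N^{4\eta-k(h)}$. This proves $\liminf k_N(h)\ge k(h)$.

\emph{Part (c): the strict inequalities.} Let $v>\sigma^2$ and $h_0=C(\cdot,0)/v$, so that $h_0(0)=1$ and $\|h_0\|_H^2=1/v$. Choose a real trigonometric polynomial $p\le(h_0)_+^2$ with $p(0)>\sigma^2/v$. For small $\eta>0$, the pair $h=\eta h_0$, $u=\log|\exp(\eta^2p-1)|$ is admissible. It gives $\gamma\le1-\eta^2\{p(0)-\sigma^2/v\}<1$.

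The infimum $\gamma=\Gamma(k)$ is attained at some $h$, by compactness of the level sets. With $a=\max h_+$,
$$\gamma=\sigma^2\|h\|_H^2+k(h)\ge\sigma^2a^2/v+(1-a^2)_+\ge\sigma^2/v.$$
Equality throughout would force $a=1$, $\|h\|_H^2=1/v$ and $k(h)=0$. Then $\int h\le\sqrt{\rho_0/v}<1$, so $h_+^2-1\le-\eta$ on some closed interval $J$, for some $\eta>0$. The harmonic measure of $J+\mathbb Z$ in the strip is at least some $\omega_0>0$ on the real line. By the maximum principle, every admissible $u$ satisfies $u\le-\eta\omega_0$ on $I$. This contradicts $k(h)=0$.
\end{proof}

The exponents depend on neither $\mu$ nor $c$. The next result shows where these quantities enter.

\begin{proposition}\label{prop:matern}
Let $\mu$ be constant, and let $C$ be a Mat\'ern covariance of any smoothness, with variance $v>\sigma^2$. Then
$$\MSE=N^{-\sigma^2/v}\exp\Big\{-\frac{\sigma(\mu-c)}{v}\sqrt{2\log N}+O(\log\log N)\Big\}.$$
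\end{proposition}
\begin{proof}
Put $q=\sqrt{2\log N}$, $y(t)=\{c-X(t)\}/\sigma$ and $p_N=P(y(0)\ge q)$. The probability $p_N$ has the stated form. By Theorem \ref{th:bounds}, it suffices to show that $\mathcal K_N/p_N$ lies between two powers of $q$.

By (\ref{eq:crude}) and (\ref{eq:info}), $\mathcal K_N\lesssim E\min\{1,e^{y(0)_+^2/2}/N\}$. As $\var y(0)>1$, the product of $e^{y^2/2}$ and the density of $y(0)$ is maximal on $[0,q]$ at $q$, for large $N$. Hence $\mathcal K_N\lesssim q^2p_N$.

For the lower bound, fix $t_0\in(0,1)$ with $\psi(t_0)\neq0$. Write $U(t)=U(t_0)C(t,t_0)/v+U^\perp(t)$, with $U^\perp$ independent of $U(t_0)$. Let $J$ be the interval of length $q^{-B}$ centred at $t_0$. The covariance and the paths are H\"older continuous. So for a large fixed $B$ and all large $N$, we have $C(t,t_0)/v\ge1-q^{-2}$ on $J$ and $P(\sup_J|U^\perp|\le1/q)\ge1/2$. With probability at least $p_N/2$, therefore, $y\ge q-O(1/q)$ on $J$, and hence $NW_X\lesssim q$ on $J$. Since $H$ is a Sobolev space, a smooth bump rescaled to $J$ has norm at most a power of $q$. Testing (\ref{eq:K}) with it gives $K(NW_X)\ge q^{-O(1)}$ on this event.
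\end{proof}

\subsection{Estimated mean and covariance function}\label{sec:plug}
The lower bounds above hold a fortiori when the population quantities are unknown. The normal limit also persists if they are estimated accurately enough.

\begin{proposition}\label{prop:plug}
Let $\tilde\mu,\tilde C,\tilde\sigma,\tilde\psi_l$ be estimates computed from other subjects, with $\tilde C$ positive semidefinite and with errors $o_p(1/N)$ in the supremum norm. Let $\tilde\xi_l$ be the conditional expectation computed with these estimates. Then $\tilde\xi_l-\hat\xi_l=o_p(N^{-1/2})$.
\end{proposition}
\begin{proof}
All expectations are conditional on the times and the other subjects. The uncensored vector $Y$ is $\mathcal N(m,Q)$, where the eigenvalues of $Q$ are at least $\sigma^2$. Put $\beta=\operatorname{cov}(Y,\xi_l)$, $a=Q^{-1}\beta$ and $T=a^T(Y-m)$, so that $\hat\xi_l=E[T\mid\D]$. A tilde marks the estimated version of each quantity. Since $\xi_l-T$ is independent of $Y$, Theorem \ref{th:clt} gives
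$$\sigma^2|a|^2+\var(T\mid\D)\le\var(\xi_l-T)+\var(T\mid\D)=\var(\xi_l\mid\D)=O_p(1/N).$$

By assumption, $|\tilde m-m|+|\tilde\beta-\beta|=o_p(N^{-1/2})$, and $\tilde Q-Q$ has Frobenius norm $o_p(1)$. The density ratio $\Lambda$ of $\mathcal N(\tilde m,\tilde Q)$ to $\mathcal N(m,Q)$ thus satisfies $E(\Lambda-1)^2=o_p(1)$. From $\tilde Q(\tilde a-a)=\tilde\beta-\beta-(\tilde Q-Q)a$ we get $|\tilde Q^{1/2}(\tilde a-a)|=o_p(N^{-1/2})$, and hence $E(\tilde T-T)^2=o_p(1/N)$. By Bayes' formula,
$$\tilde\xi_l-\hat\xi_l=\frac{E[(\Lambda-1)(T-\hat\xi_l)\mid\D]+E[\Lambda(\tilde T-T)\mid\D]}{E[\Lambda\mid\D]}.$$
The denominator is $1+o_p(1)$, and the numerator is $o_p(N^{-1/2})$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Examples}
Liu and Houwing-Duistermaat (2025) simulate $X(t)=\xi\sqrt2\cos(4\pi t)$ with $\lambda=2$ and $\sigma=1$. Here $v_{\min}=0$, so Theorems \ref{th:clt} and \ref{th:rates}(b) give $\MSE\sim EV_{11}(X)/N$ with a finite constant.

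Now add $\eta$ times an independent Brownian motion, for any $\eta>0$. Then Theorem \ref{th:rates}(a) applies. The first eigenfunction solves $\lambda_1\psi_1''+\eta^2\psi_1=\text{const}\cdot\cos(4\pi t)$, so it is analytic and $S=I$. Hence
$$\MSE=N^{-1/(4+\eta^2)+o(1)}.$$
An arbitrarily small rough component thus lowers the best possible exponent from $1$ to less than $1/4$.

The rate $1/N$ can also fail at finite rank. For a random intercept with variance $\lambda>\sigma^2$, part (b) gives the exponent $\sigma^2/\lambda$. In part (c) we have $v_{\min}=\rho_0$. For $\rho_0\le\sigma^2<v$, the exponent therefore lies strictly between $\gamma_1$ and $\gamma_2$.

\section{Discussion}
We have shown that the true scores of any continuous Gaussian process can be estimated efficiently under a DL, and that their conditional covariance matrix gives asymptotically valid confidence regions. The mean squared error can nevertheless decay much more slowly than $1/N$. In that case the limit law, averaged over subjects, is a mixture of normal laws with infinite variance, and a few curves far below the DL dominate the error. It is therefore advisable to report a standard error with each subject's scores.

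Our limit theorems hold in probability over the random curve, and we do not claim them for every fixed curve. The exponents rely on Gaussian tails for both the process and the errors. Proposition \ref{prop:matern} suggests that, when the DL is far below the mean, the slow rate shows only at large $N$; we have not studied this numerically. We also do not know the weakest accuracy that suffices in Proposition \ref{prop:plug}.

\end{document}
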